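# OSCILLATION OF THE VISCOSITY APPROXIMATION METHOD FOR AN EQUILIBRIUM PROBLEM AND A NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the oscillations of the viscosity approximation method of Iemoto and Takahashi in Hilbert spaces. The weights are $\alpha_n=\lambda/(\lambda+n^s)$ with $0<s\le1$, the relaxation parameter is constant, and the resolvent parameters $r_n$ are monotone and satisfy the assumptions of their convergence theorem. We prove that, for every $\varepsilon>0$, the number of $\varepsilon$-fluctuations is uniformly bounded over normalized data if and only if $\{r_n\}$ converges at the rate $O(\sqrt{\alpha_n})$. For $r_n=1+n^{-b}$ with $0<b<s/2$, the largest number of fluctuations of a fixed small size among the first $N$ iterates has exact order $N^{s/2-b}$. For these parameters, even in the plane, the iterates can travel between the solution and the anchor any prescribed number of times. For bounded monotone $\{r_n\}$, a uniform bound does hold if either the equilibrium problem or the nonexpansive mapping is absent.

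*2020 Mathematics Subject Classification:* Primary 47J26, Secondary 47H09, 47H05

*Key words and phrases:* Viscosity approximation method, Equilibrium problem, Nonexpansive mapping, Fluctuation, Lower bound

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$, a bifunction $T:C\times C\to\mathbf R$ and a nonexpansive mapping $S:C\to H$. Write
$$EP(T)=\{x\in C: T(x,y)\ge0\text{ for all }y\in C\},\qquad F(S)=\{x\in C:Sx=x\}.$$
To find a point in both sets, S. Takahashi and W. Takahashi [14] combined the resolvents $T_r$ of $T$ with Moudafi's viscosity method [11], which extends Halpern's iteration [5]. Iemoto and Takahashi added a relaxation step and obtained convergence under weaker conditions on the parameters. The resolvents and the conditions (A1)–(A4) are recalled in Section 2.

**Theorem 1.1** (Iemoto–Takahashi [6]). *Suppose that $T$ satisfies* (A1)–(A4), *that $F(S)\cap EP(T)\ne\emptyset$ and that $f:H\to H$ is a contraction. Let $x_1\in H$ and*
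$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nST_{r_n}x_n+(1-\beta_n)x_n\bigr).\tag{1}$$
*Assume that $\alpha_n,\beta_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, and*
$$\inf_n r_n>0,\qquad |r_{n+1}-r_n|\to0.\tag{2}$$
*Then $\{x_n\}$ converges in norm to the fixed point of $P_{F(S)\cap EP(T)}f$.*

One way to strengthen a convergence theorem is to bound, independently of the data, how often the sequence moves by a distance $\varepsilon$. Jones, Ostrovskii and Rosenblatt [7] obtained a bound of order $\varepsilon^{-2}$ for the Cesàro means of a linear nonexpansive mapping of $H$. These means are Halpern's iterates with $\alpha_n=1/(n+1)$. Avigad and Rute [1] obtained such bounds in uniformly convex spaces.

For nonlinear Halpern and viscosity iterations, uniform rates of metastability were found by Kohlenbach [8], Kohlenbach and Pinto [9], and Dumitru and Leuştean [4]. Such rates are weaker than bounds on fluctuations; see [1, 10]. Concerning the resolvent parameters, Sulaver [12] recently determined how fast they may tend to zero without destroying convergence in a related scheme. These results do not decide whether the fluctuations of (1) are uniformly bounded.

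In this paper we decide this question for all monotone sequences $\{r_n\}$ satisfying (2), when
$$\alpha_n=\frac{\lambda}{\lambda+n^s},\qquad \beta_n=\beta\qquad(\lambda>0,\ 0<s\le1,\ 0<\beta\le1).\tag{3}$$
Theorem 1.1 applies when $\beta<1$, and $\beta=1$ gives the scheme of [14]. Theorem 3.1 shows that uniform bounds exist exactly when $\{r_n\}$ converges at the rate $O(n^{-s/2})$. For power-type sequences that violate this condition, Theorem 3.2 gives the exact growth order of the number of fluctuations, and Theorem 3.3 gives planar examples with excursions of almost full size. Section 4 shows that, for bounded monotone $\{r_n\}$, the failure requires both $S$ and $T$. We do not optimize the dependence of the bounds on $\varepsilon$.

## 2. Preliminaries

We regard $\mathbf C^d$ as a real Hilbert space, and $P_D$ denotes the metric projection onto $D$. The relation $p\asymp q$ means that $p/q$ lies between two positive constants. All bifunctions are subject to the following conditions:

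- (A1) $T(x,x)=0$;
- (A2) $T(x,y)+T(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}T(tz+(1-t)x,y)\le T(x,y)$;
- (A4) $T(x,\cdot)$ is convex and lower semicontinuous.

Here $x,y,z$ range over $C$.

**Lemma 2.1** (Blum–Oettli [2], Combettes–Hirstoaga [3]). *Given $r>0$ and $x\in H$, exactly one point $z=T_rx$ of $C$ satisfies*
$$T(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $T_r$ is firmly nonexpansive and $F(T_r)=EP(T)$.*

For example, if $C=H$ and $T(x,y)=\langle Ax,y-x\rangle$ with $A$ bounded, linear and skew-adjoint, then (A1)–(A4) hold, $T_r=(I+rA)^{-1}$ and $EP(T)=\ker A$.

We fix $\rho\in[0,1)$ and parameters satisfying (2) and (3), and put
$$\mu=1-\rho,\qquad R=1/\mu,\qquad \nu=\frac{\mu\lambda}{1+\lambda},\qquad \delta_n=\Bigl|\frac{r_{n+1}}{r_n}-1\Bigr|.$$
The letter $c$ denotes positive constants depending only on $\rho$ and the parameters. For $Q,N\in\mathbf N$, (3) gives
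$$\alpha_{QN}\ge\frac{\alpha_N}{Q},\qquad\prod_{n=N}^{QN-1}(1-\mu\alpha_n)\le Q^{-\nu}.\tag{4}$$

The data $(H,C,T,S,f,x_1)$ are called *normalized* if $f$ is $\rho$-Lipschitz and some $v\in F(S)\cap EP(T)$ satisfies $\|x_1-v\|\le1$ and $\|f(v)-v\|\le1$. Normalized data are called *linear* if, in addition, $C=H$, $S$ is linear, $f$ is constant, and $T$ comes from a skew-adjoint operator as above.

For normalized data, put
$$U_n=\beta ST_{r_n}+(1-\beta)I,\qquad\Phi_n=\alpha_nf+(1-\alpha_n)U_n.$$
Then $\Phi_n$ is $(1-\mu\alpha_n)$-Lipschitz. The closed ball $B$ with centre $v$ and radius $R$ is invariant under $f$, $ST_r$ and $\Phi_n$. We need two standard inequalities:
$$\|T_{r'}x-T_rx\|\le|1-r'/r|\,\|x-T_rx\|,\tag{5}$$
$$\|x-T_rx\|^2\le\|x-v\|^2-\|ST_rx-v\|^2\le2R\|x-ST_rx\|\qquad(x\in B).\tag{6}$$
For (5), test the inequalities defining $z=T_rx$ and $z'=T_{r'}x$ at $z'$ and $z$, respectively. By (A2), this gives $\|z'-z\|^2\le(r'/r-1)\langle z-x,z'-z\rangle$. Inequality (6) follows from the firm nonexpansiveness of $T_r$ and from $Sv=v$.

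For an interval $I$ of integers, let $J_\varepsilon(\{x_n\};I)$ be the supremum of all $k$ for which there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k\quad\text{in }I$$
with $\|x_{i_l}-x_{j_l}\|\ge\varepsilon$ for each $l$. This is the number of *$\varepsilon$-fluctuations* in $I$. Two properties are immediate.

- (J1) If $I$ is split into intervals $I_1,\dots,I_m$, then $J_\varepsilon(\{x_n\};I)\le m+\sum_lJ_\varepsilon(\{x_n\};I_l)$.
- (J2) If $\|x_n-y_n\|\le\varepsilon/4$ on $I$, then $J_\varepsilon(\{x_n\};I)\le(2/\varepsilon)\sum_{n,n+1\in I}\|y_{n+1}-y_n\|$.

Let $J(\varepsilon,N)$ be the supremum of $J_\varepsilon(\{x_n\};[1,N])$ over all sequences (1) with normalized data, and let $J(\varepsilon)=\sup_NJ(\varepsilon,N)$.

The next lemma concerns the implicit method. It combines the monotonicity argument of [5, 8] with Suzuki's reduction to constant anchors [13], made quantitative in [9]. We include a proof of the form that we need.

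**Lemma 2.2.** *Let the data be normalized, and let $W:H\to H$ be nonexpansive with $Wv=v$. For $t>0$, let $z_t$ be the solution of*
$$f(z_t)-z_t=t(z_t-Wz_t).$$
*Then $z_t\in B$. For each $\eta>0$, the half-line $(0,\infty)$ can be split into intervals on each of which $\{z_t\}$ has diameter at most $\eta$, and the number of intervals is bounded in terms of $\eta$ and $\rho$.*

*Proof.* The mapping $G_t=(I+t(I-W))^{-1}$ is nonexpansive and fixes $v$. The point $z_t$ is the fixed point of the contraction $G_tf$, so it lies in $B$.

Let $w\in B$ and $t<t'$. Monotonicity of $I-W$ gives $\langle G_tw-w,G_{t'}w-G_tw\rangle\ge0$, and hence
$$\|G_{t'}w-G_tw\|^2\le\|G_{t'}w-w\|^2-\|G_tw-w\|^2.$$
Therefore, for $\delta>0$, the half-line splits into at most $1+4R^2/\delta^2$ intervals on which $\{G_tw\}$ has diameter at most $\delta$.

Suppose that $y\in B$ and $\|z_t-y\|\le d$ on some interval. Subdivide this interval as above with $w=f(y)$. On each piece choose $t_0$ and put $y'=G_{t_0}w\in B$. Then $\|z_t-y'\|\le\rho d+\delta$ on that piece. Start with $y=v$ and $d=R$, and repeat this $k$ times. We obtain at most $(1+4R^2/\delta^2)^k$ intervals on which the diameter is at most $2R(\rho^k+\delta)$. Choose $k$ large and $\delta$ small. $\square$

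We shall compare $\{x_n\}$ with a sequence restarted at $v$. The estimates below are of the kind used in [6, 14].

**Lemma 2.3.** *Let the data be normalized and $N\in\mathbf N$. Define $y_N=v$ and $y_{n+1}=\Phi_ny_n$ for $n\ge N$. Put $d_n=\|y_{n+1}-y_n\|$ and $a_n=\|y_n-T_{r_n}y_n\|$. Then, for $m,n\ge N$ and $Q\in\mathbf N$,*
$$\|x_n-y_n\|\le RQ^{-\nu}\quad\text{if }n\ge QN,\tag{7}$$
$$d_m+\mu\sum_{k=N}^{m-1}\alpha_{k+1}d_k\le3R\alpha_N+\sum_{k=N}^{m-1}\delta_ka_k,\tag{8}$$
$$\|y_n-ST_{r_n}y_n\|\le c(d_n+\alpha_N),\qquad\sum_{k=N}^{m-1}a_k^2\le cm\alpha_N.\tag{9}$$

*Proof.* Inequality (7) follows from (4). By (5),
$$d_{k+1}\le(1-\mu\alpha_{k+1})d_k+2R(\alpha_k-\alpha_{k+1})+\delta_ka_k.$$
Since $d_N\le\alpha_N$, summation gives (8).

The first part of (9) follows from $1-\alpha_n\ge1/(1+\lambda)$ and
$$(1-\alpha_n)\beta(y_n-ST_{r_n}y_n)=y_n-y_{n+1}+\alpha_n(f(y_n)-y_n).$$
By convexity and (6),
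$$\|y_{k+1}-v\|^2\le\|y_k-v\|^2+\alpha_kR^2-(1-\alpha_k)\beta a_k^2.$$
Summing from $y_N=v$ gives the second part. $\square$

## 3. Main theorems

We begin with the construction behind the lower bounds. The mapping $S$ is a shift, which carries the anchor into a region where the resolvent rotates each coordinate. The phase of a coordinate then records a moving sum of the $r_n$. A small drift of $r_n$ makes a fixed proportion of the iterate turn many times.

**Lemma 3.1.** *For $K\ge1$ there are $\varepsilon_0,c_0,N_0>0$, depending only on $K,\lambda,s,\beta$, with the following property. Let $\{r_n\}$ be monotone, let $N\ge N_0$, and put*
$$d=|r_{4N}-r_{2N}|,\qquad\bar r=\max\{r_N,r_{8N}\}.$$
*If $|r_{2N}-r_N|\le Kd$, then there are finite-dimensional linear data for which*
$$J_{\varepsilon_0}(\{x_n\};[1,8N])\ge c_0N^{s/2}d/\bar r-1.$$

*Proof.* Put $L=\lfloor N^s/4\rfloor$ and $\theta=\eta/(\bar r\sqrt L)$, where $\eta\in(0,1)$ will be chosen independently of $N$. Let $H=\mathbf C^{3L}$, with coordinates $x(m)$ for $-L<m\le2L$. Coordinates with $m\le-L$ are taken to be zero. Define
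$$(Sx)(m)=x(m-1),\qquad (Ax)(m)=\begin{cases}i\theta x(m),&m\ge0,\\0,&m<0.\end{cases}$$
Let $u(m)=L^{-1/2}$ for $-L<m\le0$, and $u(m)=0$ otherwise. Take $f\equiv u$ and $x_1=v=0$. These are linear data, and (1) becomes
$$x_{n+1}(m)=\alpha_nu(m)+(1-\alpha_n)\bigl((1-\beta)x_n(m)+\beta\zeta_n(m)x_n(m-1)\bigr),\tag{10}$$
where $\zeta_n(m)=(1+i\theta r_n)^{-1}$ for $m\ge1$ and $\zeta_n(m)=1$ for $m\le0$.

*Step 1: a formula for the coordinates.* Fix $n\in[2N,8N]$ and an integer $m\in[\beta L,2\beta L]$. Put $k=\lceil m/\beta\rceil\in[L,2L]$. Let $\xi_1,\xi_2,\dots$ be independent random variables, equal to $1$ with probability $\beta$ and to $0$ otherwise. Put $X_l=\xi_1+\dots+\xi_l$. Iterating (10), we get
$$x_n(m)=\mathbb E\sum_{l=0}^{n-2}w_l\,u(m-X_l)\prod_{j=1}^l\zeta_{n-j}(m-X_{j-1})^{\xi_j},\qquad w_l=\alpha_{n-1-l}\prod_{j=1}^l(1-\alpha_{n-j}).$$
Here $\sum w_l\le1$. Let $\tau=\min\{l:X_l=m\}$. Only terms with $l\ge\tau$ can be nonzero, and they all contain the same product. Thus $x_n(m)=\mathbb E[YZ]$, where
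$$Y=\sum_{l=0}^{n-2}w_l\,u(m-X_l)\in[0,L^{-1/2}],\qquad Z=\prod_{j=1}^{\tau}(1+i\theta r_{n-j})^{-\xi_j}.$$
If $\tau>n-2$, then $Y=0$ and we set $Z=1$.

*Step 2: the amplitude.* Let $k+L/3\le l\le k+2L/3$. Then $\beta L/3\le\beta l-m\le2L/3+1$. For large $N$, Chebyshev's inequality shows that $m\le X_l<m+L$ with probability at least $1/2$. Also,
$$w_l\ge\alpha_{8N}(1-\alpha_N)^{3L}\ge e^{-\lambda}\alpha_{8N}.$$
Summing over these $l$ gives
$$p_n(m):=\mathbb EY\ge c_1L^{-1/2},\tag{11}$$
where $c_1\in(0,1]$ depends only on $\lambda$ and $s$.

*Step 3: the phase.* Put
$$\phi_n(k)=\theta\beta\sum_{j=1}^kr_{n-j}.$$
Suppose that $\tau\le3L$. Then $Z$ has $m\le2L$ nontrivial factors, all with indices in $[N,8N]$. Since $|(1+it)^{-1}-e^{-it}|\le t^2/2$ for real $t$,
$$\Bigl|Z-\exp\Bigl(-i\theta\sum_{j\le\tau}\xi_jr_{n-j}\Bigr)\Bigr|\le\eta^2.$$
Moreover,
$$\Bigl|\theta\sum_{j\le\tau}\xi_jr_{n-j}-\phi_n(k)\Bigr|\le\theta\bar r|X_k-m|+\theta\Bigl|\sum_{j\le k}(\xi_j-\beta)r_{n-j}\Bigr|.$$
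The expectation of the right side is at most $\theta\bar r(\sqrt k+1)\le2\eta$. By Chebyshev's inequality, $\tau>3L$ has probability at most $\eta$ for large $N$. Hence $\mathbb E|Z-e^{-i\phi_n(k)}|\le5\eta$, and
$$|x_n(m)-p_n(m)e^{-i\phi_n(k)}|\le5\eta L^{-1/2}.\tag{12}$$

Choose
$$\gamma=\frac{\pi}{8(K+2)},\qquad\eta=\frac{c_1\gamma}{10\pi},\qquad\varepsilon_0=\sqrt{\frac\beta2}\,\frac{c_1\gamma}{\pi}.$$
Suppose that $n,n'\in[2N,8N]$ satisfy
$$\gamma\le|\phi_{n'}(k)-\phi_n(k)|\le\pi\quad\text{for every integer }k\in[L,2L].\tag{13}$$
For $p,p'\ge0$ we have $|pe^{-i\phi}-p'e^{-i\phi'}|\ge\sqrt{pp'}\,|e^{-i\phi}-e^{-i\phi'}|$. So (11) and (12) give $|x_{n'}(m)-x_n(m)|\ge c_1\gamma/(\pi\sqrt L)$ for at least $\beta L/2$ values of $m$. Thus (13) implies $\|x_{n'}-x_n\|\ge\varepsilon_0$.

*Step 4: counting.* Since $\{r_n\}$ is monotone, $\phi_n(k)$ is monotone in $n$. The size of its increment,
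$$g_n(k)=|\phi_{n+1}(k)-\phi_n(k)|=\theta\beta|r_n-r_{n-k}|,$$
is nondecreasing in $k$, and $g_n(2L)=g_n(L)+g_{n-L}(L)$. Put $G(k)=\sum_{n=2N}^{8N-1}g_n(k)$. Then
$$G(L)=\theta\beta\sum_{j=1}^L|r_{8N-j}-r_{2N-j}|\ge\theta\beta Ld$$
and
$$G(2L)\le2G(L)+\theta\beta L|r_{2N}-r_N|\le(K+2)G(L).$$

In the range considered, $g_n(L)\le\theta\bar r\le\gamma$. We can therefore cut $[2N,8N]$ into adjacent intervals across which $\phi_n(L)$ changes by an amount in $[\gamma,2\gamma]$, leaving a remainder with change less than $\gamma$. There are at least $G(L)/(2\gamma)-1$ such intervals. On at most $G(2L)/\pi\le G(L)/(8\gamma)$ of them does $\phi_n(2L)$ change by more than $\pi$. The endpoints of each of the others satisfy (13). Hence there are at least
$$\frac{3G(L)}{8\gamma}-1\ge\frac{3\eta\beta}{8\gamma}\,\frac{d\sqrt L}{\bar r}-1$$
fluctuations of size $\varepsilon_0$. $\square$

**Theorem 3.1.** *Assume* (2) *and* (3), *and let $\{r_n\}$ be monotone. Then the following are equivalent.*

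1. *$\{r_n\}$ has a finite limit $r$, and $|r_n-r|=O(\sqrt{\alpha_n})$.*
2. *$J(\varepsilon)<\infty$ for every $\varepsilon>0$.*
3. *For every $\varepsilon>0$, the number of $\varepsilon$-fluctuations of* (1) *is bounded over all finite-dimensional linear data.*

*Proof.* Clearly 2 implies 3.

*Statement 3 implies statement 1.* Suppose that 1 fails. Put $q_j=r_{2^j}$ and $e_j=|q_{j+1}-q_j|$. By Lemma 3.1 with $K=3$ and $N=2^{j-1}$, it suffices to find a sequence of indices $j\to\infty$ along which
$$e_{j-1}\le3e_j,\qquad\frac{2^{js/2}e_j}{\max\{q_{j-1},q_{j+2}\}}\to\infty.\tag{14}$$

Suppose first that $q_{j+1}\ge4q_j$ infinitely often. Then $\{r_n\}$ is nondecreasing. Since (2) gives $r_n=o(n)$, there are infinitely many $j$ with $q_{j+1}\ge4q_j$ and $q_{j+2}<4q_{j+1}$. For these $j$ we have $e_{j-1}\le e_j$ and $e_j/q_{j+2}\ge3/16$. This gives (14).

Otherwise, $q_{j+1}<4q_j$ for all large $j$. Put $\Lambda_j=2^{js/2}e_j/q_j$. If $\{\Lambda_j\}$ were bounded, then $\sum e_j/q_j<\infty$, so $\{q_j\}$ would be bounded and $e_j=O(2^{-js/2})$. By monotonicity, statement 1 would follow. Hence there are indices along which $\Lambda_j\ge\Lambda_{j-1}$ and $\Lambda_j\to\infty$. For large $j$ we have $q_{j-1}\le2q_j$, because $\{r_n\}$ is nondecreasing or has a positive limit. Along these indices, $e_{j-1}\le2\sqrt2\,e_j$ and $\max\{q_{j-1},q_{j+2}\}\le16q_j$. Again (14) holds.

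*Statement 1 implies statement 2.* Take normalized data, put $W=ST_r$, and use the notation of Lemma 2.3. We first establish two estimates.

We have $\sum_{n\ge N}\delta_n\le c\sqrt{\alpha_N}$. Put $D=\alpha_N+\sup_{n\ge N}d_n<\infty$. By (6) and (9), $a_n\le c\sqrt D$. Then (8) gives $D\le c\alpha_N+c\sqrt{\alpha_ND}$, so $D\le c\alpha_N$. Using (5), (8) and (9) once more, we obtain
$$\sum_{k\ge N}\alpha_{k+1}d_k\le c\alpha_N,\qquad\|y_n-Wy_n\|\le c\alpha_N\quad(n\ge N).\tag{15}$$
Also, by (5) and (6), for $z\in B$ and $0<\eta<1$,
$$\|z-Wz\|\le2R\eta^2\alpha_N\quad\Longrightarrow\quad\|z-U_nz\|\le c\eta\alpha_N\quad(n\ge N).\tag{16}$$
The rest of the proof uses statement 1 only through (15) and (16), and only for $N$ beyond a threshold independent of the data.

Fix $\varepsilon>0$. Let $Q\ge2$ be an integer and let $\eta\in(0,1)$; both are chosen below. Take the partition from Lemma 2.2 for this $\eta$. Call $N$ *good* if
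$$t=\eta/\alpha_N\quad\text{and}\quad t'=1/(\eta^2\alpha_N)$$
belong to the same interval of the partition.

Let $N$ be good, and put $z=z_t$ and $z'=z_{t'}$. Monotonicity of $I-W$ and (15) give, for $n\ge N$,
$$\langle f(z)-z,y_n-z\rangle=t\langle z-Wz,y_n-z\rangle\le t\langle y_n-Wy_n,y_n-z\rangle\le c\eta.$$
Since $\|z-z'\|\le\eta$, we also have $\langle f(z')-z',y_n-z'\rangle\le c\eta$. Furthermore $\|z'-Wz'\|\le2R/t'$, so (16) applies to $z'$. Therefore
$$\begin{aligned}\|y_{n+1}-z'\|^2&\le\|\Phi_ny_n-\Phi_nz'\|^2+2\langle\Phi_nz'-z',y_{n+1}-z'\rangle\\&\le(1-\mu\alpha_n)\|y_n-z'\|^2+c\eta\alpha_N.\end{aligned}$$
For $n\le2QN$ we have $\alpha_N\le2Q\alpha_n$. By (4) and (7), it follows that
$$\|x_n-z'\|\le RQ^{-\nu}+(R^2Q^{-\nu}+cQ\eta)^{1/2}\qquad(QN\le n\le2QN).$$
Choose $Q$ large, and then $\eta<\varepsilon/4$ small, so that the right side is at most $\varepsilon/4$.

Now consider the blocks $[QN,2QN)$ with $N=2^j$. If $N$ is not good, then $[t,t']$ contains an endpoint of the partition. Since $1/\alpha_{2^j}\asymp2^{js}$, each endpoint accounts for boundedly many $j$. So the number of blocks that are not good is bounded independently of the data. By (J2), (7) and (15), each of them contains at most $cQ/\varepsilon$ fluctuations.

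The good blocks form boundedly many runs of consecutive blocks associated with the same interval of the partition. On each run, $\{x_n\}$ has diameter at most $\varepsilon/2+\eta<\varepsilon$. The initial segment not covered by the blocks has boundedly many indices. By (J1), $J(\varepsilon)<\infty$. $\square$

We next measure the failure under the condition
$$\{r_n\}\text{ is monotone},\qquad\delta_n\asymp n^{-1-b},\qquad0\le b<s/2.\tag{17}$$
Examples are $r_n=1+n^{-b}$ when $b>0$, and $r_n=\sqrt n$ when $b=0$.

**Theorem 3.2.** *Assume* (2), (3) *and* (17). *There is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$,*
$$J(\varepsilon,N)\asymp N^{s/2-b}\quad\text{as }N\to\infty.$$
*The lower bound is attained by finite-dimensional linear data.*

*Proof.* By (17), $r_n\asymp r_N$ on $[N,8N]$, and
$$|r_{2N}-r_N|\asymp|r_{4N}-r_{2N}|\asymp r_NN^{-b}.$$
So Lemma 3.1 gives the lower bound.

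For the upper bound, choose $Q$ with $RQ^{-\nu}\le\varepsilon/4$. By (9) and the Cauchy–Schwarz inequality,
$$\sum_{n=N}^{2QN-1}\delta_na_n\le cQN^{-b}\sqrt{\alpha_N}.$$
Then (4) and (8) give $\sum_{n=N}^{2QN-1}d_n\le cQ^2N^{s/2-b}$. By (7) and (J2), the block $[QN,2QN)$ contains at most $cQ^2N^{s/2-b}/\varepsilon$ fluctuations. Sum over $N=2^j$ and apply (J1). $\square$

The dimension in Lemma 3.1 grows with $N$. With a nonlinear $S$, two dimensions suffice to exclude a uniform bound. In the next example the argument of $x_n$ follows $r_n$, and $S$ uses this argument to switch a damping on and off.

**Theorem 3.3.** *Assume* (2), (3) *and* (17). *Let $0<\varepsilon<1$ and $M\in\mathbf N$. There are normalized data with $C=H=\mathbf R^2$, $F(S)\cap EP(T)=\{0\}$ and $f\equiv x_1=u$, where $\|u\|=1$, and indices $n_1<\dots<n_{2M}$, such that*
$$\|x_{n_{2l-1}}\|\le\varepsilon,\qquad\|x_{n_{2l}}-u\|\le\varepsilon\qquad(l=1,\dots,M).$$

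*Proof.* Identify $H$ with $\mathbf C$, and put $u=1$ and $\sigma=\varepsilon/4$. Choose an integer $Q\ge2$ with $Q^{-\nu}\le\sigma$. For large $N$, put $N_j=Q^jN$, $N_*=N_{4M+3}$ and $\alpha=\alpha_N$. Asymptotic notation refers to $N\to\infty$, uniformly for $N\le n\le N_*$, with $\varepsilon$ and $M$ fixed. In this range $\alpha_n\asymp\alpha$, and $1/N=O(\alpha)$.

*Step 1: the data.* Choose $\gamma$ with $s/2<\gamma<s-b$. Put $\theta=\pm N^{-\gamma}/r_N$, with the sign for which
$$\omega_n=\arctan(\theta r_N)-\arctan(\theta r_n)$$
is nondecreasing. By (17), $\omega_{n+1}-\omega_n\asymp N^{-\gamma-1-b}$. Put $\kappa=\omega_{N_*}/\sigma$. Then $\kappa\asymp N^{-\gamma-b}$, and so
$$\alpha=o(\kappa),\qquad\kappa^2+\theta^2r_n^2=o(\alpha).\tag{18}$$

The numbers $t_n=\omega_n/\kappa$ increase from $0$ to $\sigma$ in steps of order $1/N$. Hence the intervals $\Gamma_j=[t_{N_j},t_{N_{j+1}}]$, $0\le j\le4M+2$, have length at least $3\ell$ for some $\ell>0$ independent of $N$. Put $w_0=2/\sqrt{\beta\sigma}$. Choose a smooth function $w:[0,\sigma]\to[0,w_0]$, with derivative bounded independently of $N$, such that

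- $w=w_0$ within distance $\ell$ of $\Gamma_j$ when $j\equiv0\pmod4$;
- $w=0$ within distance $\ell$ of $\Gamma_j$ when $j\equiv2\pmod4$.

On the convex sector $D=\{qe^{i\psi}:q\ge0,\ 0\le\psi\le\sigma\}$, define
$$V(qe^{i\psi})=q\,p(\psi)e^{i(1-\kappa)\psi},\qquad p(\psi)=\cos\bigl(\sqrt\alpha\,w(\psi)\bigr).$$
In orthonormal polar frames, the derivative of $V$ is
$$\begin{pmatrix}p&p'\\0&(1-\kappa)p\end{pmatrix}.$$
This matrix has norm at most $1$ if $(p')^2\le(1-p^2)(1-(1-\kappa)^2p^2)$. That holds for large $N$, because $(p')^2=\alpha(w')^2(1-p^2)$ and $\alpha=o(\kappa)$. So $V:D\to D$ is nonexpansive. Put
$$Sx=VP_D\bigl(e^{i\arctan(\theta r_N)}x\bigr),\qquad T(x,y)=\langle i\theta x,y-x\rangle.$$
Then $S$ is nonexpansive, $S0=0$ and $EP(T)=\{0\}$. Every iterate has the form $x_n=q_ne^{i\psi_n}$ with $0<q_n\le1$ and $0\le\psi_n\le\sigma$.

*Step 2: the argument follows $t_n$.* Put
$$\chi_n=\min\{\psi_n+\omega_n,\sigma\},\qquad\Delta_n=(1-\kappa)\chi_n-\psi_n=O(\kappa).$$
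We have
$$ST_{r_n}x_n=\frac{\cos(\psi_n+\omega_n-\chi_n)}{\sqrt{1+\theta^2r_n^2}}\,p(\chi_n)e^{i\Delta_n}x_n.$$
By (18), this gives
$$U_nx_n=\bigl(1-\tfrac12\beta\alpha w(\chi_n)^2+i\beta\Delta_n+o(\alpha)\bigr)x_n.\tag{19}$$
Since $1$ and $U_nx_n$ both lie in $D$, there is $k_n\in[\cos\sigma,1]$ with
$$q_{n+1}=\alpha_nk_n+\bigl(1-\alpha_n-\tfrac12\beta\alpha w(\chi_n)^2\bigr)q_n+o(\alpha).\tag{20}$$
As $w$ is bounded, $\alpha_n\asymp\alpha$ and $N\alpha$ is bounded below, (20) shows that $q_n$ has a positive lower bound on $[N_1,N_*]$ independent of $N$. On this range the anchor term changes the argument by $O(\alpha)$. Thus (19) gives
$$\psi_{n+1}=h_n(\psi_n)+O(\alpha),\qquad h_n(\psi)=(1-\beta)\psi+\beta(1-\kappa)\min\{\psi+\omega_n,\sigma\}.$$
The function $h_n$ is $(1-\beta\kappa)$-Lipschitz and fixes $(1-\kappa)t_n$. Hence $E_n=|\psi_n-(1-\kappa)t_n|$ satisfies
$$E_{n+1}\le(1-\beta\kappa)E_n+O(\alpha).$$
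Since $\alpha/\kappa\to0$ and $N\kappa\to\infty$, we get $E_n=o(1)$ on $[N_2,N_*]$. So $\chi_n-t_n=o(1)$ there.

*Step 3: the excursions.* Take $N$ large and $1\le l\le M$. On $[N_{4l},N_{4l+1})$ we have $w(\chi_n)=w_0$, so (20) gives
$$q_{n+1}\le\bigl(1-(1+2/\sigma)\alpha_n\bigr)q_n+2\alpha_n.$$
It follows that $(q_{n+1}-\sigma)_+\le(1-\alpha_n)(q_n-\sigma)_+$. By (4), $|x_{N_{4l+1}}|\le2\sigma$.

On $[N_{4l+2},N_{4l+3})$ we have $w(\chi_n)=0$, so (20) gives
$$1-q_{n+1}\le(1-\alpha_n)(1-q_n)+\sigma\alpha_n.$$
Hence $1-q_{N_{4l+3}}\le2\sigma$ and $|x_{N_{4l+3}}-1|\le3\sigma$. Take $n_{2l-1}=N_{4l+1}$ and $n_{2l}=N_{4l+3}$. $\square$

Two corollaries follow. The first shows that the failure is visible on a single convergent sequence.

**Corollary 3.1.** *Assume* (2) *and* (3) *with $\beta<1$. Let $\{r_n\}$ be monotone, and suppose that statement 1 of Theorem 3.1 fails. For every nonincreasing function $h:(0,1)\to(0,\infty)$ there are linear data in $\ell^2$ such that $x_n\to0$ and*
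$$J_\varepsilon(\{x_n\};\mathbf N)\ge h(\varepsilon)\quad\text{for all small }\varepsilon>0.$$
*In particular, $\{x_n\}$ can have infinite $p$-variation for every finite $p$.*

*Proof.* The proof of Theorem 3.1 provides $\varepsilon_0\in(0,1)$ and, for each $l\ge1$, an example from Lemma 3.1 with at least $h(2^{-l-1}\varepsilon_0)$ fluctuations of size $\varepsilon_0$. Multiply its anchor by $2^{-l}$ and take the orthogonal sum over $l$. The skew-adjoint operators have norm at most $1/\inf r_n$, so the sum gives linear data. Here $F(S)=\{0\}$, so $x_n\to0$ by Theorem 1.1.

If $2^{-l-1}\varepsilon_0<\varepsilon\le2^{-l}\varepsilon_0$, then the $l$-th component alone has at least $h(\varepsilon)$ fluctuations of size $\varepsilon$. For the last assertion, take $h(\varepsilon)=e^{1/\varepsilon}$. $\square$

**Corollary 3.2.** *Let $\alpha_n=1/(n+1)$ and $\beta_n=\beta\in(0,1)$. For every sequence $\{r_n\}$ satisfying* (2), *monotone or not, $J(\varepsilon,N)\le c\sqrt N/\varepsilon$. For each small fixed $\varepsilon$, the order $\sqrt N$ is attained by $r_n=\sqrt n$.*

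*Proof.* For normalized data,
$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2+\alpha_nR^2-(1-\alpha_n)\beta(1-\beta)\|x_n-ST_{r_n}x_n\|^2,$$
and $\|x_{n+1}-x_n\|\le2R\alpha_n+\|x_n-ST_{r_n}x_n\|$. Thus $\sum_{n=N}^{2N-1}\|x_{n+1}-x_n\|^2\le c$. The Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{n\le N}\|x_{n+1}-x_n\|\le c\sqrt N$, which proves the bound. The last assertion is Theorem 3.2 with $s=1$ and $b=0$. $\square$

## 4. Applications

In [6], Theorem 1.1 is specialized to a single nonexpansive mapping, to a single equilibrium problem, and to convex minimization. We show that, for bounded monotone $\{r_n\}$, all three special cases have uniformly bounded fluctuations, however slowly $\{r_n\}$ converges.

**Theorem 4.1.** *Assume* (2) *and* (3), *and let $\{r_n\}$ be monotone and bounded. For every $\varepsilon>0$, the number of $\varepsilon$-fluctuations of* (1) *is bounded over all normalized data for which $T=0$ or $S$ is the identity of $C$.*

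*Proof.* If $T=0$, then $T_r=P_C$ for all $r$. We may therefore replace $r_n$ by $1$ and apply Theorem 3.1.

Let $S$ be the identity, $r=\lim r_n$ and $W=T_r$. It suffices to verify (15) and (16) for all $N$ beyond a threshold independent of the data. Put $D=\alpha_N+\sup_{n\ge N}d_n$. Now (9) gives $a_n\le cD$, so by (8),
$$D\le c\alpha_N+cD\sum_{n\ge N}\delta_n.$$
The last sum tends to zero. Hence $D\le c\alpha_N$ and $a_n\le c\alpha_N$ for large $N$, and (15) follows from (5) and (8). By (5) we also have $\|z-U_nz\|\le c\|z-T_rz\|$, which gives (16). $\square$

In particular, let $g:C\to\mathbf R$ be convex and lower semicontinuous and have a minimizer. Take $T(x,y)=g(y)-g(x)$, and let $S$ be the identity. Then (1) is the proximal scheme of [6, Theorem 4.1]. For the parameters (3) and $r_n=1+n^{-b}$ with any $b>0$, its fluctuations are uniformly bounded over normalized data. For the general scheme (1) with the same parameters, Theorem 3.1 shows that such bounds hold exactly when $b\ge s/2$.
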